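\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Qb}{\overline{\mathcal{Q}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}

\title{Sine AUTM Flows: Sharp Depth Bounds\\ for Monotone Maps with Unrestricted Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A monotone transformer in a normalizing flow should be expressive, have unrestricted parameters, and be invertible in closed form. We determine, up to constant factors, the worst-case depth of one such transformer. Its layers are Atomic Unrestricted Time Machine (AUTM) maps with the three-parameter integrand $c\sin(av+b)$. Every increasing homeomorphism of $[0,1]$ is uniformly approximated within $\eps$ by $O(\log(1/\eps))$ layers, and an explicit bi-Lipschitz map needs this many. If the derivative of the target is positive and H\"older continuous, then $O(\log\log(1/\eps))$ layers suffice, and the derivative is approximated in $L^1$ as well. For every finite $r$, an explicit $C^r$ map needs this order of depth, even when arbitrary monotone Pfaffian layers of bounded complexity and their periodic extensions are allowed. Hence no such chain of fixed size is universal, in contrast with non-invertible networks. We also approximate log-H\"older densities on $[0,1]^D$ in total variation by explicitly invertible flows with $O(D\log\log(D/\eps))$ parameters. The parameters are real numbers of unbounded size and precision, so the results concern expressive power and not training.
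\end{abstract}

\section{Introduction}

Coupling and autoregressive flows build a change of variables in $\R^D$ out of increasing functions of one variable, called transformers. Density evaluation runs the transformer in one direction and sampling runs it in the other, so both directions should be cheap.

The usual transformers fall into three groups. 1) \textbf{Special function classes}, such as affine maps \cite{realnvp}, splines \cite{nsf} and the smooth bijections of \cite{gerdes}, have closed-form inverses and gain expressiveness from more knots or more layers. 2) \textbf{Monotone networks and integrals} \cite{naf,umnn} are inverted by root-finding. 3) \textbf{Time-one maps of scalar differential equations} were proposed by Cai, Ji, He, Ye and Xi \cite{autm} under the name AUTM. They are increasing for all parameter values and are inverted by reversing time.

The question behind \cite{autm} is whether universality, an explicit inverse and unrestricted parameters can be had together. The universality construction given there places the target function inside the integrand. The experiments, on the other hand, use integrands with only three parameters, and the inverse is evaluated numerically. This leaves a quantitative problem: \emph{how many layers, each with a few parameters and a closed-form inverse, are needed to reach accuracy $\eps$?}

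Without invertibility the answer is extreme. Networks with periodic activations and a \emph{fixed} number of unrestricted parameters approximate every continuous function \cite{yarotsky21,zhang}. These constructions use non-monotone functions and hold several numbers at once. A stack of transformers holds one number and must preserve its order at every step. We show that fixed size is then impossible for a broad class of layers, and we find the optimal growth of the size.

\paragraph{Contributions}
We study AUTM layers whose integrand is a single sine neuron. The layer, its inverse and its derivative are elementary functions for all parameter values.
\begin{itemize}
\item \textbf{Arbitrary monotone maps.} The worst-case depth for uniform error $\eps$ over all increasing homeomorphisms of $[0,1]$ is $\Theta(\log(1/\eps))$ (Theorems \ref{thm:rough} and \ref{thm:roughlower}).
\item \textbf{Smooth monotone maps.} For targets with a positive H\"older derivative the depth drops to $O(\log\log(1/\eps))$ (Theorem \ref{thm:smooth}).
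\item \textbf{Optimality beyond the sine.} For $C^r$ targets, the order $\log\log(1/\eps)$ cannot be improved by any chain of monotone Pfaffian layers and their periodic extensions (Theorem \ref{thm:smoothlower}). This class contains splines, logistic mixtures and the three integrands tested in \cite{autm}.
\item \textbf{Densities.} Log-H\"older densities on $[0,1]^D$ are approximated in total variation with $O(D\log\log(D/\eps))$ parameters, conditioners included (Theorem \ref{thm:density}).
\end{itemize}

\section{Background}

\subsection{Autoregressive flows and AUTM}
We use the uniform distribution on $[0,1]^D$ as the base distribution. An orientation-preserving diffeomorphism $T$ of $\R^D$ then defines the probability density
\[
p_T(x)=\mathbf 1_{[0,1]^D}(T(x))\,\det J_T(x).
\]
The map is autoregressive if $T_k$ depends only on $x_1,\dots,x_k$ and increases in $x_k$. In that case $\det J_T=\prod_k\partial T_k/\partial x_k$, and $T$ is inverted one coordinate at a time.

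The AUTM map \cite{autm} with autonomous integrand $g$ is
\begin{equation}\label{eq:autm}
q(x)=v(1),\qquad v'(t)=g(v(t)),\quad v(0)=x .
\end{equation}
Its inverse is the AUTM map of $-g$.

\subsection{Pfaffian functions}
Real-analytic functions $\psi_1,\dots,\psi_m$ on an open subset of $\R^n$ form a \emph{Pfaffian chain} of length $m$ and degree $d\ge1$ if each $\partial\psi_i/\partial x_j$ is a polynomial of degree at most $d$ in $x,\psi_1,\dots,\psi_i$. We use the following result of Khovanskii \cite{khovanskii}; see also \cite[Theorem 3.1]{gv}.

\begin{quote}
\emph{For such a chain on $\R^n$, a system of $n$ polynomial equations of degree at most $d$ in $x,\psi_1(x),\dots,\psi_m(x)$ has at most $2^{m(m-1)/2}d^n(2nd)^m$ solutions $x\in\R^n$ with nonzero Jacobian determinant.}
\end{quote}

A function on an open interval is \emph{Pfaffian of size $s$} if it is a polynomial of degree at most $s$ in $x$ and the members of a chain of length and degree at most $s$. The size does not depend on the values of the coefficients. A formula with $n$ arithmetic operations, exponentials, logarithms and arctangents has size $O(n)$ on any interval where it is defined. The tangent is Pfaffian between two consecutive poles.

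\begin{table}[ht]
\centering
\caption{Number of real parameters sufficient for uniform error $\eps$ on a $C^2$ target with positive derivative. \texttt{E.I.} means that the approximant is a bijection with a closed-form inverse.}
\begin{tabular}{lcc}
\toprule
Construction & \texttt{E.I.} & Parameters\\
\midrule
Piecewise linear interpolation & yes & $O(\eps^{-1/2})$\\
ReLU and sine networks \cite{yz} & no & $O(\log^2(1/\eps))$\\
Superexpressive networks \cite{yarotsky21,zhang} & no & $O(1)$\\
Sine AUTM (new) & yes & $O(\log\log(1/\eps))$, sharp\\
\bottomrule
\end{tabular}
\end{table}

\section{Sine AUTM flows}

\paragraph{Sine layers}
For $(a,b,c)\in\R^3$, let $q_{a,b,c}$ be the map \eqref{eq:autm} with
\[
g(v)=c\sin(av+b).
\]
We call it a \emph{sine layer}. For $a=0$ it is the translation by $c\sin b$. For $a\ne0$ the flow multiplies $\tan\frac{av+b}2$ by $e^{ac}$. With $\tau=\tanh(ac/2)$ this gives
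\[
q_{a,b,c}(x)=x+\frac2a\arctan\frac{\tau\sin(ax+b)}{1-\tau\cos(ax+b)},\qquad
q_{a,b,c}'(x)=\frac{1-\tau^2}{1-2\tau\cos(ax+b)+\tau^2}.
\]
Every sine layer is an increasing analytic diffeomorphism of $\R$, and $q_{a,b,c}^{-1}=q_{a,b,-c}$.

Let $\Q_N$ be the set of compositions of $N$ sine layers. It contains $\Q_{N-1}$, and it is closed under inversion and under conjugation by increasing affine maps. Up to such a conjugation, a layer with $a\neq0$ is one of the maps
\[
S_\kappa=q_{2\pi,\,0,\,(\log\kappa)/(2\pi)},\qquad \kappa>0 .
\]
These fix $\frac12\Z$, commute with $x\mapsto x+1$, and satisfy
\begin{equation}\label{eq:S}
\tan\pi S_\kappa(x)=\kappa\tan\pi x .
\end{equation}
As $\kappa\to0$, $S_\kappa(x)$ tends to the integer nearest to $x$, for $x\notin\frac12+\Z$.

\paragraph{Sine autoregressive flows}
Given $F_1,\dots,F_D\in\Q_N$ and numbers $M,\kappa>0$, define
\begin{equation}\label{eq:flow}
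T_k(x)=F_k\bigl(x_k+\ell_k(x)\bigr)-\ell_k(x),\qquad
\ell_k(x)=\sum_{j<k}M^{j-1}S_\kappa\bigl(Mx_j-\tfrac12\bigr).
\end{equation}
The $k$th transformer is a stack of $N$ sine layers whose phases are shifted by the conditioner $\ell_k$. The map $T$ is an analytic diffeomorphism of $\R^D$ with $3DN+2$ parameters. Its inverse and its Jacobian determinant $\prod_kF_k'(x_k+\ell_k)$ are available in closed form.

\paragraph{General monotone chains}
One of our lower bounds holds for many more layers.
\begin{itemize}
\item A \emph{tame layer of size $s$} is a continuous, strictly increasing function $\phi$ on an interval, with the following property. The interval can be cut at fewer than $s$ points so that on each open piece $\Psi(\phi(x))=\Phi(x)$. Here $\Phi$ and $\Psi$ are Pfaffian of size $s$ on the piece and on its image, respectively, and have nonvanishing derivatives.
\item A \emph{periodic layer of size $s$} is an increasing homeomorphism of $\R$ that satisfies $\phi(x+p)=\phi(x)+p$ for some $p>0$ and is tame of size $s$ on some closed interval of length $p$.
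\end{itemize}
A \emph{monotone chain} is a composition of tame and periodic layers. Its \emph{size} is the sum of their sizes.

Rational splines, logistic mixtures and sigmoidal networks with positive derivative are tame, and so are their inverses. Their size is bounded in terms of the architecture alone. The AUTM maps of the integrands $av+b+cv^2$, $av+b+cv^3$ and $av+b+c/(1+e^{-v})$ from \cite{autm} are tame of bounded size wherever they are defined. Indeed, a nonzero $g$ of this form has at most three zeros, and between them $\Psi(q(x))=\Psi(x)+1$ with $\Psi'=1/g$. By \eqref{eq:S}, a sine layer has size at most $2$.

\section{Optimal depth of sine AUTM flows}

This section states the results, and Appendix \ref{app} contains the proofs. Let $\M$ be the set of increasing homeomorphisms of $[0,1]$. Any strictly increasing continuous function on a compact interval is brought to this form by affine changes of input and output. For $f\in\M$ put
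\[
E_N(f)=\inf_{F\in\Q_N}\ \sup_{x\in[0,1]}|F(x)-f(x)| .
\]

\begin{theorem}[Arbitrary monotone maps]\label{thm:rough}
For every $f\in\M$ and $N\ge1$, we have $E_N(f)\le2^{-\lfloor N/5\rfloor}$.
\end{theorem}

No modulus of continuity appears in this bound. Its exponential form cannot be improved, even for bi-Lipschitz targets.

\begin{theorem}[Logarithmic depth is necessary]\label{thm:roughlower}
There is a Lipschitz map $f_*\in\M$, with $f_*'\in\{\frac12,\frac32\}$ almost everywhere, such that $E_N(f_*)\ge7^{-435N-3}$ for all $N\ge1$. The bound remains true if any number of increasing affine maps may be inserted among the $N$ sine layers.
\end{theorem}

Any H\"older continuity of a positive derivative makes the convergence doubly exponential.

\begin{theorem}[Smooth monotone maps]\label{thm:smooth}
Let $L>0$ and $0<\gamma\le1$. Suppose that $f\in\M$ is $C^1$, that $f'>0$, and that
\begin{equation}\label{eq:holder}
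|\log f'(x)-\log f'(y)|\le L|x-y|^\gamma .
\end{equation}
Then for $0<\eps\le1/16$ there is $F\in\Q_N$ with $N\le C(L,\gamma)\log\log(1/\eps)$ and
\[
\sup_{[0,1]}|F-f|+\int_0^1|F'-f'|\,dx\le\eps .
\]
\end{theorem}

For an integer $r\ge2$, let $\delta_j=2^{-(r+2)^j}$ and
\begin{equation}\label{eq:fr}
f_r(x)=x+\sum_{j\ge1}\delta_j^{\,r+1}\sin\frac{2\pi x}{\delta_j}.
\end{equation}
Termwise differentiation shows that $f_r\in\M\cap C^r$ and $\frac12\le f_r'\le\frac32$. So Theorem \ref{thm:smooth} applies to $f_r$.

\begin{theorem}[Lower bound for all monotone chains]\label{thm:smoothlower}
There is an absolute constant $K$ such that, for every integer $r\ge2$ and every monotone chain $F$ of size $t\geq1$ defined on $[\frac14,\frac34]$,
\[
\sup_{[1/4,\,3/4]}|F-f_r|\ \ge\ 2^{-(r+2)^{Kt}} .
\]
\end{theorem}

Thus $f_r$ needs $\Theta(\log\log(1/\eps))$ sine layers. Using other monotone chains reduces the size by at most a constant factor, and chains of a fixed size are not dense in $\M$.

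\begin{theorem}[Densities in $D$ dimensions]\label{thm:density}
Let $p$ be a positive probability density on $[0,1]^D$ with $|\log p(x)-\log p(y)|\le L\|x-y\|_\infty^\gamma$, where $L>0$ and $0<\gamma\le1$. For $0<\eps\le1/16$ there is a flow $T$ of the form \eqref{eq:flow} with
\[
N\le C(L,\gamma)\log\log(D/\eps),\qquad \|p_T-p\|_{L^1(\R^D)}\le\eps .
\]
For $p(x)=f_r'(x_1)$, every flow \eqref{eq:flow} with this accuracy has $N=\Omega(\log\log(1/\eps))$ as $\eps\to0$.
\end{theorem}

\paragraph{Where the two rates come from}
One sine layer can squeeze every cell of a uniform grid almost to a point. A high-frequency layer can then move these points independently, and undoing the squeeze magnifies the motions. A bounded number of layers thus applies a different map in each cell, however many cells there are, but it moves points only by about one cell width. A rough target has to be corrected at every dyadic scale. A smooth target that is correct on a grid of width $\delta$ is off by only $O(\delta^{1+\gamma})$, so the next grid can have nearly that width.

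The lower bounds show that this limit on the range of a layer is unavoidable. Around a typical point, a periodic layer looks like a translation at scales above its period and does not oscillate at scales below it. It can therefore serve only one range of scales.

\medskip\noindent\textit{Remark 1.}
Periodicity is essential. Suppose that a chain of size $t$ without periodic layers approximates $x+(2\pi n)^{-r}\sin2\pi nx$ to within half the amplitude. Then Lemma \ref{lem:zeros} gives $n\le2^{Ct^2}$. These targets lie in a fixed $C^r$ ball, so in the worst case such chains need size $\Omega(\sqrt{\log(1/\eps)})$. This is exponentially more than in Theorem \ref{thm:smooth}, and it applies to the three integrands of \cite{autm}.

\medskip\noindent\textit{Remark 2.}
Every element of $\Q_N$ is a composition of $2N+1$ AUTM maps with integrand $av+b+c\sin v$, each having $c=0$ or $a=b=0$. So the upper bounds also hold in the format of \cite{autm}. We do not claim the lower bounds for layers of that form with $ac\neq0$.

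\medskip\noindent\textit{Remark 3.}
Describing the members of a $C^r$ ball to accuracy $\eps$ takes on the order of $\eps^{-1/r}$ bits \cite{kt}. The few parameters in Theorem \ref{thm:smooth} must therefore carry very many digits. We make no claim about numerical stability or about finding them by gradient descent.

\section{Related work}

\paragraph{Explicitly invertible transformers.}
The construction \eqref{eq:autm} and the use of three-parameter integrands come from \cite{autm}. The map $S_\kappa$ is the lift of a M\"obius transformation of the circle, and Rezende et al.\ \cite{rezende} use such maps for flows on tori. With a common period they form a finite-dimensional group, so stacking them gains nothing. Our results depend on letting the period vary. Gerdes and Cheng \cite{gerdes} stack other smooth bijections with closed-form inverses and observe experimentally that accuracy improves with depth.

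Ritt \cite{ritt} proved that an elementary function with an elementary inverse is, locally and over $\mathbb C$, a composition of algebraic functions, exponentials and logarithms. This motivates the study of chains. His theorem does not supply monotone factors of bounded size, so Theorem \ref{thm:smoothlower} is not a statement about every formula with an elementary inverse.

\paragraph{Approximation by flows.}
Li, Lin and Shen \cite{lls} prove that scalar flows approximate increasing functions. Cheng et al.\ \cite{clls} measure cost by the time horizon, which for their scalar ReLU flows equals the total variation of $\log f'$. Cai and Tai \cite{caitai} characterize the fixed nonlinear fields that give universality with affine controls in dimension at least two. Geshkovski and Ruiz-Balet \cite{grb} count the switches of piecewise constant controls, and their count grows at least polynomially in $1/\eps$. We count layers and put no bound on their parameters. We know of no earlier superpolynomial rate, for targets of finite smoothness, by transformers with closed-form inverses.

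\paragraph{Superexpressive networks.}
Universal formulas with finitely many parameters go back to Boshernitzan \cite{bosh}. Yarotsky and Zhevnerchuk \cite{yz} obtain root-exponential rates with periodic activations, and networks of fixed size are constructed in \cite{yarotsky21,zhang}. From this literature we take the idea of storing many numbers in one frequency by Kronecker's theorem (Lemma \ref{lem:address}). What is new in our upper bounds is that these numbers are read and used by increasing bijections of a single variable.

\paragraph{Lower bounds.}
By Lemma \ref{lem:mid}, already $\Q_5$ has infinite pseudo-dimension, so the usual bounds based on that dimension do not apply. Counting oscillations is a standard alternative \cite{telgarsky}. Yarotsky \cite{yarotsky21} combined it with Khovanskii's theorem to rule out fixed-size universality for Pfaffian activations, and in \cite{yarotsky23} he found non-universal families of infinite VC dimension. Our chains can oscillate arbitrarily often, so we first locate a scale at which their periodic layers can be removed. Cross-ratio distortion, used for Theorem \ref{thm:roughlower}, is a classical tool of one-dimensional dynamics \cite{dmvs}. Lemma \ref{lem:tree} is a packing estimate of Carleson type.

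\section{Summary}

Sine AUTM layers have three unrestricted parameters and a closed-form inverse. Their worst-case depth is $\Theta(\log(1/\eps))$ for increasing homeomorphisms of an interval, and $\Theta(\log\log(1/\eps))$ for $C^r$ maps with positive derivative, $2\le r<\infty$. The second order is optimal among all monotone chains of tame and periodic layers. We do not know whether the first is optimal in this larger class, or whether the second extends to all elementary formulas with elementary inverses.

\appendix
\section{Proofs}\label{app}

\subsection{Limits of sine flows}

Let $\mathcal H$ be the group of increasing homeomorphisms of $\R$ that are piecewise $C^1$, with locally finitely many pieces and positive one-sided derivatives. Write $F_n\to F$ if the convergence is locally uniform and $F_n'\to F'$ in $L^1_{\rm loc}$. This is a standard topology for absolutely continuous homeomorphisms \cite{solecki}. Let $\Qb_N$ be the closure of $\Q_N$ in $\mathcal H$. It is invariant under conjugation by increasing affine maps.

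\begin{lemma}\label{lem:closure}
(i) If $F\in\Qb_N$ and $G\in\Qb_{N'}$, then $F\circ G\in\Qb_{N+N'}$.

(ii) Let $F_n\in\Q_N$ and $F\in\mathcal H$. If $F_n$ and $F_n'$ converge pointwise to $F$ and $F'$ outside a locally finite set, then $F\in\Qb_N$.
\end{lemma}

\begin{proof}
(i) Let $F_n\to F$ and $G_n\to G$. Then $F_n\circ G_n$ converges locally uniformly to $F\circ G$. Fix a compact interval $I$ and a compact interval $I'$ containing all $G_n(I)$. For continuous $\psi$, a change of variables gives
\[
\|(F_n\circ G_n)'-\psi(G_n)G_n'\|_{L^1(I)}\le\|F_n'-\psi\|_{L^1(I')},
\]
and the same holds for $F$ and $G$. Also $\psi(G_n)G_n'\to\psi(G)G'$ in $L^1(I)$. Now take $\psi$ close to $F'$ in $L^1(I')$.

(ii) Increasing functions that converge on a dense set to a continuous function converge locally uniformly. Hence $\int_IF_n'\to\int_IF'$ for every compact interval $I$, and Scheff\'e's lemma gives $F_n'\to F'$ in $L^1(I)$.
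\end{proof}

\begin{lemma}\label{lem:address}
Let $n\ge1$, $\eta>0$, and let $t_k\in\R$ for $|k|\le n$. There is a smooth function $h$ with $|h(k)-t_k|<\eta$ for $|k|\le n$, such that the time-$s$ map $H_s$ of $x'=h(x)$ belongs to $\Q_3$ for every $s$.
\end{lemma}

\begin{proof}
For a nonzero integer vector $(m_k)_{|k|\le n}$, the sum $\sum_km_kq_{a,b,c}(k)$ is analytic in $(a,b,c)$. Its $c$-derivative at $c=0$ is $\operatorname{Im}(e^{ib}\sum_km_ke^{iak})$, which is not identically zero. So its zero set has measure zero. There are countably many such vectors, so for some sine layer $P$ the numbers $P(k)$, $|k|\le n$, are linearly independent over $\mathbb Q$.

By Kronecker's theorem, the vectors $(\sin\omega P(k))_{|k|\le n}$ with $\omega\in\R$ are dense in $[-1,1]^{2n+1}$. Fix $\Lambda>\max_k|t_k|P'(k)$ and set $h=\Lambda\sin(\omega P)/P'$. A suitable $\omega$ gives the required values, and $H_s=P^{-1}\circ q_{\omega,0,s\Lambda}\circ P$.
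\end{proof}

Put $V_s=S_{1/(\pi s)^2}+\frac12\in\Q_2$. For an integer $k$ and $s\downarrow0$, the following limits hold in $C^1$ on compact subsets of the stated ranges:
\begin{align}
s^{-1}\bigl(S_s(k+u)-k\bigr)&\to\pi^{-1}\tan\pi u, && |u|<\tfrac12,\label{eq:L1}\\
S_{1/s}(k+sw)-k&\to\pi^{-1}\arctan\pi w, && w\in\R,\label{eq:L2}\\
s^{-1}\bigl(H_s(k+sw)-k\bigr)&\to w+h(k), && w\in\R,\label{eq:L3}\\
s^{-1}\bigl(V_s(k+sw)-k\bigr)&\to-1/w, && w<0.\label{eq:L4}
\end{align}
The first two follow from \eqref{eq:S}. The third follows from $H_s(x)=x+sh(x)+O(s^2)$ and $H_s'=1+O(s)$. For the fourth, \eqref{eq:S} gives
\[
V_s(k+sw)-k=\frac1\pi\arctan\frac{-\pi^2s^2}{\tan\pi sw}\qquad\text{when }-\tfrac12<sw<0 .
\]

A \emph{grid} is a set $x_0+\delta\Z$, and its \emph{cells} are the closed intervals between consecutive points. By affine conjugation we may take the cells to be $[k-\frac12,k+\frac12]$ whenever convenient. We then write
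\[
X_n=\{k+u:\ k\in\Z,\ |k|\le n,\ |u|\le\tfrac12-\tfrac1n\}.
\]
By Lemma \ref{lem:closure}(ii), a map $G\in\mathcal H$ lies in $\Qb_N$ if it can be approximated in $C^1(X_n)$ by elements of $\Q_N$ for every $n$.

\begin{lemma}\label{lem:mid}
Choose an interior point in every cell of a grid. There is $G\in\Qb_5$ that fixes the grid and sends the midpoint of each cell to the chosen point.
\end{lemma}

\begin{proof}
For suitable $t_k\in\R$, the formula
\[
G(k+u)=k+\pi^{-1}\arctan(\tan\pi u+\pi t_k),\qquad |u|<\tfrac12,
\]
extends to a map in $\mathcal H$ with the required values. Take $h$ from Lemma \ref{lem:address}. By \eqref{eq:L1}--\eqref{eq:L3}, the maps $S_{1/s}\circ H_s\circ S_s\in\Q_5$ converge in $C^1(X_n)$ to the same formula with $h(k)$ in place of $t_k$. Now let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rough}]
Let $J=\lfloor N/5\rfloor$ and $\phi=f^{-1}$. We construct maps $\Gamma_j\in\Qb_{5j}$ that agree with $\phi$ on $2^{-j}\Z\cap[0,1]$, starting from the identity $\Gamma_0$.

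Given $\Gamma_j$, the map $\Gamma_j^{-1}\circ\phi$ fixes $2^{-j}\Z\cap[0,1]$. It therefore sends the midpoint of each cell in $[0,1]$ to an interior point of that cell. Lemma \ref{lem:mid} gives $G\in\Qb_5$ that fixes the grid and does the same. Put $\Gamma_{j+1}=\Gamma_j\circ G$.

For $x$ between $\phi(k2^{-J})$ and $\phi((k+1)2^{-J})$, both $f(x)$ and $\Gamma_J^{-1}(x)$ lie in $[k2^{-J},(k+1)2^{-J}]$. Hence $|\Gamma_J^{-1}-f|\le2^{-J}$ on $[0,1]$. Since $\Q_{5J}$ is closed under inversion, $\Gamma_J^{-1}$ is a locally uniform limit of its elements.
\end{proof}

\subsection{Smooth targets}

To skip many scales in one step, we reproduce piecewise linear maps exactly in the closure. We begin with M\"obius maps, that is, fractional linear maps of $x$.

\begin{lemma}\label{lem:mobius}
If $G\in\mathcal H$ fixes a grid and is a M\"obius map on each cell, then $G\in\Qb_{34}$.
\end{lemma}

\begin{proof}
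Write $G(k+u)=k+\mu_k(u)$, where
\[
\mu_k(u)=\frac{u-\theta_k/2}{1-2\theta_ku},\qquad|\theta_k|<1 .
\]
Composition of such maps adds the numbers $\operatorname{artanh}\theta_k$. Hence $G=G_1^{-1}\circ G_2$, where $G_1$ and $G_2$ have all $\theta_k>0$. It suffices to show that when all $\theta_k>0$, the map $G$ is approximated in every $C^1(X_n)$ by elements of $\Q_{17}$. The inverses of the approximants then approximate $G^{-1}$ in the same sense, and Lemma \ref{lem:closure} applies.

\textbf{Step 1: a factorization.}
For $\theta_k>0$ we can write $\mu_k(u)=\beta_k+\lambda_k^2/(p_k-u)$, with $p_k>\frac12$ and $\lambda_k>0$. Let $\iota(w)=-1/w$. Direct calculation gives
\begin{equation}\label{eq:factor}
\mu_k(u)=\iota\bigl(\iota(u-p_k-\lambda_k)-\lambda_k^{-1}\bigr)+\beta_k-\lambda_k .
\end{equation}
Both arguments of $\iota$ are negative for $|u|\le\frac12$.

\textbf{Step 2: acting on shrunken cells.}
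Use Lemma \ref{lem:address} three times to approximate, for $|k|\le n$, the translations $-p_k-\lambda_k$, $-\lambda_k^{-1}$ and $\beta_k-\lambda_k$. Call the resulting flows $H^1_s,H^2_s,H^3_s$, and put
\[
W_s=H^3_s\circ V_s\circ H^2_s\circ V_s\circ H^1_s\in\Q_{13},\qquad
\widetilde\mu_k(u)=s^{-1}\bigl(W_s(k+su)-k\bigr).
\]
Choose $\eta$ small and then $s$ small, with $1/s$ an integer. By \eqref{eq:L3}, \eqref{eq:L4} and \eqref{eq:factor}, $\widetilde\mu_k$ is as close as we wish to $\mu_k$ in $C^1[-\frac12,\frac12]$ for all $|k|\le n$. In particular, we may assume that $|\widetilde\mu_k(u)|<\frac12$ whenever $k+u\in X_n$.

\textbf{Step 3: shrinking the cells linearly.}
Keep $s$ fixed and let
\[
R_\kappa(x)=s\,S_{s/\kappa}\bigl(S_\kappa(x)/s\bigr).
\]
This map belongs to $\Q_2$. By \eqref{eq:L1}, $S_\kappa(k+u)/s=k/s+(\kappa/s)w_\kappa(u)$, where $w_\kappa\to\pi^{-1}\tan\pi u$ as $\kappa\to0$. Since $k/s$ is an integer, \eqref{eq:L2} gives $R_\kappa(k+u)\to k+su$ in $C^1$ on compact subsets of $|u|<\frac12$. It follows that $R_\kappa^{-1}(k+su)\to k+u$ in the same sense. Therefore $R_\kappa^{-1}\circ W_s\circ R_\kappa\in\Q_{17}$ converges in $C^1(X_n)$ to the map $k+u\mapsto k+\widetilde\mu_k(u)$.
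\end{proof}

\begin{lemma}\label{lem:pl}
Let $G\in\mathcal H$ be piecewise linear.

(i) If $G$ fixes a grid and has at most $m$ breakpoints inside each cell, where $m\ge1$, then $G\in\Qb_{102m}$.

(ii) If the breakpoints of $G$ lie in $\delta\Z$ and $|G(x)-x|<\delta$ for all $x$, then $G\in\Qb_{714}$.
\end{lemma}

\begin{proof}
(i) Let $m=1$. In each cell let $p$ be the breakpoint, or any interior point if there is none. Let $\mu$ and $\nu$ be the increasing M\"obius maps of the cell onto itself that send the midpoint to $p$ and to $G(p)$, respectively. Then $\nu^{-1}\circ G\circ\mu$ preserves both halves of the cell and is M\"obius on each. So $G$ is a composition of three maps covered by Lemma \ref{lem:mobius}.

For $m>1$, select one breakpoint in each cell that has one. Let $G_1$ be the piecewise linear map that fixes the grid, breaks inside the cells only at the selected points, and has the same ratio of right to left slope as $G$ at those points. Then $G\circ G_1^{-1}$ has at most $m-1$ breakpoints inside each cell, and induction applies.

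(ii) We may take $\delta=1$. Define $G_1$ by linear interpolation of the values $G_1(k)=k$ for $k\in4\Z$ and $G_1(k)=G(k)$ for all other integers. It is increasing, because $G(k-1)<k<G(k+1)$. It fixes $4\Z$ and has at most three breakpoints inside each cell of that grid.

The map $G_2=G_1^{-1}\circ G$ is the identity on each interval $[4n+1,4n+3]$, so it fixes $2+4\Z$. Its breakpoints inside $[4n-2,4n+2]$ are among $4n-1$, $4n$, $4n+1$ and $G^{-1}(4n)$. By (i), $G=G_1\circ G_2\in\Qb_{102(3+4)}$.
\end{proof}

The next lemma treats many targets at once, one on each unit interval.

\begin{lemma}\label{lem:many}
Let $f\in\mathcal H$ fix $\Z$. Suppose that on each interval $[\ell,\ell+1]$, $\ell\in\Z$, it is $C^1$ and satisfies \eqref{eq:holder}. For $0<\eta\le1/16$ there is $G\in\Qb_N$ fixing $\Z$, with $N\le C(L,\gamma)\log\log(1/\eta)$ and $|\log G'-\log f'|\le\eta$ almost everywhere.
\end{lemma}

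\begin{proof}
Let $\Pi_n$ be the piecewise linear interpolant of $f$ on $2^{-n}\Z$, so that $\Pi_0$ is the identity. For $m>n$, the map $G_{n,m}=\Pi_n^{-1}\circ\Pi_m$ fixes $2^{-n}\Z$ and is piecewise linear with breakpoints in $2^{-m}\Z$. By the mean value theorem, each of its slopes is a ratio of two values of $f'$ in one cell of width $2^{-n}$. Hence
\begin{equation}\label{eq:disp}
|G_{n,m}(x)-x|\le2^{-n}\bigl(e^{L2^{-n\gamma}}-1\bigr)\le Le^L2^{-n(1+\gamma)} .
\end{equation}

Choose an integer $n_0\ge1$ with $2^{n_0\gamma/2}>2Le^L$. Lemma \ref{lem:pl}(i) gives $G_{n,n+1}\in\Qb_{102}$ for all $n$, so $\Pi_{n_0}\in\Qb_{102n_0}$. Define $n_{j+1}=\lceil(1+\gamma/2)n_j\rceil$. For $n=n_j$, the right side of \eqref{eq:disp} is less than $2^{-n_{j+1}}$. By Lemma \ref{lem:pl}(ii) and induction,
\[
\Pi_{n_j}\in\Qb_{102n_0+714j},\qquad n_j\ge(1+\gamma/2)^j .
\]
Finally, $|\log\Pi_n'-\log f'|\le L2^{-n\gamma}$ almost everywhere. This is at most $\eta$ for $n=n_j$ with some $j\le C(L,\gamma)\log\log(1/\eta)$.
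\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
Extend $f$ by the identity outside $[0,1]$ and apply Lemma \ref{lem:many} with $\eta=\eps/8$. Then $\int_0^1|G'-f'|\le e^\eta-1\le\eps/4$. Since $G(0)=f(0)$, also $\sup_{[0,1]}|G-f|\le\eps/4$. Take $F\in\Q_N$ sufficiently close to $G$.
\end{proof}

\subsection{The logarithmic lower bound}

Consider the ternary tree of finite words $\alpha$ in the letters $1,2,3$. Give the word $\alpha$ the weight $3^{-|\alpha|}$. A set of words in which none is a prefix of another is an \emph{antichain}, and its total weight is at most $1$.

\begin{lemma}\label{lem:tree}
Let $\nu$ be a positive function on the tree with $\nu(\alpha)\ge\nu(\alpha1)+\nu(\alpha2)+\nu(\alpha3)$. Then
\[
\sum_\alpha3^{-|\alpha|}\min\{\nu(\alpha),1/\nu(\alpha)\}\le6 .
\]
\end{lemma}

\begin{proof}
Fix $k\in\Z$ and consider the words with $2^k\le\nu(\alpha)<2^{k+1}$. Those with no proper prefix in this class form an antichain. Below one of them, the class lies on a single path, since two incomparable descendants would force $\nu(\alpha)\ge2^{k+1}$. So the class has total weight at most $1+\frac13+\frac19+\dots=\frac32$. The sum is therefore at most $\frac32(\sum_{k<0}2^{k+1}+\sum_{k\ge0}2^{-k})=6$.
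\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:roughlower}]
\textbf{The target.}
Let $I_\emptyset=[0,1]$. If $I_\alpha=x+\lambda[0,7]$, so that $\lambda=7^{-|\alpha|-1}$, define
\[
I_{\alpha1}=x+\lambda[0,1],\qquad I_{\alpha2}=x+\lambda[3,4],\qquad I_{\alpha3}=x+\lambda[6,7].
\]
Set $f_*'=\frac12$ on $x+\lambda(1,3)$ and $f_*'=\frac32$ on $x+\lambda(4,6)$. This defines $f_*'$ almost everywhere, with mean $1$ on every $I_\alpha$. Its integral from $0$ is a map $f_*\in\M$.

For four increasing points with successive gaps $d_1,d_2,d_3$ and total length $d_0$, define the logarithmic cross-ratio
\[
\chi=\log\frac{d_1d_3}{d_2d_0}.
\]
Let $Z_\alpha$ be the quadruple $x+\lambda(0,3,6,7)$. It spans $I_\alpha$, and its $i$th gap contains $I_{\alpha i}$. Its gaps are $\lambda(3,3,1)$ and those of $f_*(Z_\alpha)$ are $\lambda(2,4,1)$. Hence $\chi(Z_\alpha)-\chi(f_*(Z_\alpha))=\log2$.

\textbf{One layer.}
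Let $G$ be any increasing homeomorphism of $\R$ and let $q$ be a sine layer. Put $\Delta(\alpha)=|\chi(q(G(Z_\alpha)))-\chi(G(Z_\alpha))|$. We claim that
\begin{equation}\label{eq:budget}
\sum_\alpha3^{-|\alpha|}\min\{1,\Delta(\alpha)\}\le174 .
\end{equation}
Affine maps preserve $\chi$, so we may assume $q=S_\kappa$. Let $\nu(\alpha)$ and $\widetilde\nu(\alpha)$ be the lengths of $G(I_\alpha)$ and $q(G(I_\alpha))$. Both functions satisfy the hypothesis of Lemma \ref{lem:tree}. Since $q$ is increasing and commutes with $x\mapsto x+1$, it preserves the integer part of the length of every interval. We distinguish three kinds of words.

\emph{Case 1: $\nu(\alpha)\le\frac12$ and $\widetilde\nu(\alpha)\le\frac12$.}
From \eqref{eq:S} one obtains
\[
\sin\pi\bigl(q(y)-q(x)\bigr)=\sqrt{q'(x)q'(y)}\,\sin\pi(y-x).
\]
So $q$ preserves the cross-ratio formed with $\sin\pi d_i$ in place of $d_i$. For $0<d\le\frac12$ we have $0\le\log(\pi d/\sin\pi d)\le d$. Hence $\Delta(\alpha)\le2\nu(\alpha)+2\widetilde\nu(\alpha)$. By Lemma \ref{lem:tree}, these words contribute at most $24$.

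\emph{Case 2: $\nu(\alpha i)\ge2$ for $i=1,2,3$.}
Each of the four lengths $d$ is at least $2$ and changes by less than $1$, so its logarithm changes by at most $2/d$. Hence $\Delta(\alpha)\le4\sum_i1/\nu(\alpha i)$. A parent has three times the weight of a child, so these words contribute at most $4\cdot3\cdot6=72$.

\emph{Case 3: all other words.}
Some child has $\nu(\alpha i)<2$, and then also $\widetilde\nu(\alpha i)<2$. So for $\xi=\nu$ or $\xi=\widetilde\nu$ we have $\xi(\alpha)>\frac12$ and $\xi(\alpha i)<2$. Children with $\frac12<\xi(\alpha i)<2$ have total weight at most $12$, by Lemma \ref{lem:tree}. Children with $\xi(\alpha i)\le\frac12<\xi(\alpha)$ form an antichain. So these words contribute at most $2\cdot3\cdot13=78$.

Adding the three contributions proves \eqref{eq:budget}.

\textbf{All layers.}
Let $F$ consist of $N$ sine layers and any number of increasing affine maps. Suppose that $|F-f_*|\le7^{-J}/40$ on $[0,1]$. For $|\alpha|<J$, the four lengths of $F(Z_\alpha)$ differ from those of $f_*(Z_\alpha)$ by a relative error of at most $1/20$. Therefore
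\[
|\chi(F(Z_\alpha))-\chi(Z_\alpha)|\ge\log2-4\log\tfrac{20}{19}>\tfrac25 .
\]
The change of $\chi$ under $F$ is the sum of its changes under the layers. Writing $\Delta_i$ for the distortion of the $i$th sine layer, we get $\sum_{i\le N}\min\{1,\Delta_i(\alpha)\}\ge\frac25$. Multiply by $3^{-|\alpha|}$, sum over $|\alpha|<J$ and apply \eqref{eq:budget} to each layer. This gives $\frac25J\le174N$, that is, $J\le435N$. Taking $J=435N+1$ shows that the error exceeds $7^{-435N-1}/40\ge7^{-435N-3}$.
\end{proof}

\subsection{The lower bound for monotone chains}

\begin{lemma}\label{lem:zeros}
On an open interval, let $G$ be a composition of tame layers of total size at most $s$, and let $P$ be Pfaffian of size $s$. For almost every $y$, the equation $G-P=y$ has at most $2^{Cs^2}$ solutions, where $C$ is absolute.
\end{lemma}

\begin{proof}
Let there be $n\le s$ layers. They are injective, so the preimages of their cut points divide the interval into at most $s$ open pieces. We discard the finitely many values of $G-P$ at the dividing points.

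Fix a piece $U_0$ and let $U_i$ be its image under the first $i$ layers. Solutions in $U_0$ correspond to solutions in $U_0\times\dots\times U_n$ of
\[
\Psi_i(u_i)=\Phi_i(u_{i-1})\quad(1\le i\le n),\qquad u_n-P(u_0)=y .
\]
At a solution, the Jacobian determinant of this system is $\pm(G-P)'(u_0)\prod_i\Psi_i'(u_i)$. By Sard's theorem, for almost every $y$ it is nonzero at all solutions.

Parametrize each $U_i$ by $\R$, using an affine image of the identity, the exponential or the logistic function. The system then lives on $\R^{n+1}$, with a Pfaffian chain of length at most $4s+1$ and all degrees at most $s+2$. Khovanskii's theorem gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:smoothlower}]
Write $F=\phi_N\circ\dots\circ\phi_1$, where $N\le t$. Let $F_i=\phi_i\circ\dots\circ\phi_1$, with $F_0$ the identity. Let $K_0\ge100$ be a large absolute integer and put $J=K_0t$. A \emph{$j$-cell} is a cell of the grid $\delta_j\Z$ contained in $[\frac14,\frac34]$. For $j\ge1$ these cells form nested partitions of that interval.

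\textbf{Step 1: choosing a scale and a cell.}
If $\phi_i$ is periodic with period $p_i$, call a cell $I$ \emph{$i$-short} when $F_{i-1}(I)$ has length less than $p_i$. Subcells of an $i$-short cell are $i$-short. So the fraction $m_i(j)$ of $j$-cells that are $i$-short is nondecreasing in $j$. Summing over the periodic layers,
\[
\sum_{j=J}^{2J-1}\sum_i\bigl(m_i(j+2)-m_i(j)\bigr)\le2N .
\]
Fix $j\in[J,2J)$ for which the inner sum is at most $2/K_0$.

For a $j$-cell $I$ that is not $i$-short, let $\theta_i(I)$ be the fraction of its $(j+2)$-cells that are $i$-short. If $I$ is $i$-short, put $\theta_i(I)=0$. The mean of $\theta_i(I)$ over all $j$-cells is $m_i(j+2)-m_i(j)$. We can therefore fix a $j$-cell $I$ with
\begin{equation}\label{eq:few}
\sum_i\theta_i(I)\le2/K_0 .
\end{equation}

\textbf{Step 2: removing the periodic layers.}
Call $i$ \emph{fast} if $\phi_i$ is periodic and $I$ is not $i$-short. For fast $i$ put $\bar\phi_i(u)=u+\phi_i(0)$. Monotonicity and periodicity give
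\begin{equation}\label{eq:shift}
\phi_i(u-p_i)\le\bar\phi_i(u)\le\phi_i(u+p_i).
\end{equation}
For all other $i$, let $\bar\phi_i$ be the restriction of $\phi_i$ to $F_{i-1}(I)$. If $\phi_i$ is periodic, this interval is shorter than a period, so the restriction is tame of at most twice the size. Thus $\bar F_i=\bar\phi_i\circ\dots\circ\bar\phi_1$ consists of tame layers of total size at most $2t$. Its domain is an interval, because all factors are continuous and increasing.

Let $\rho=\delta_{j+2}$ and $B=\delta_j/\rho$. Call $x\in I\cap\rho\Z$ \emph{good} if both of the following hold:
\begin{itemize}
\item $[x-N\rho,x+N\rho]$ lies in the interior of $I$;
\item for every fast $i$, neither $[x+(i-1)\rho,x+i\rho]$ nor $[x-i\rho,x-(i-1)\rho]$ is $i$-short.
\end{itemize}
By \eqref{eq:few}, at most $2(N+1)+4B/K_0$ points are not good. For large $K_0$ this is at most $B/20$, since $N\le j$, $j\ge K_0$ and $B\ge2^{4^j}$.

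We claim that for good $x$ the value $\bar F_i(x)$ is defined and
\begin{equation}\label{eq:sandwich}
F_i(x-i\rho)\le\bar F_i(x)\le F_i(x+i\rho).
\end{equation}
This is trivial for $i=0$. Assume it for $i-1$. Then $\bar F_{i-1}(x)\in F_{i-1}(I)$, and if $i$ is not fast the claim follows from monotonicity. If $i$ is fast, then \eqref{eq:shift} and the goodness of $x$ give
\[
\bar F_i(x)\le\phi_i\bigl(F_{i-1}(x+(i-1)\rho)+p_i\bigr)\le\phi_i\bigl(F_{i-1}(x+i\rho)\bigr).
\]
The lower estimate is symmetric.

\textbf{Step 3: counting oscillations.}
Let $A=\delta_{j+1}^{\,r+1}$, so that $\rho=A\delta_{j+1}$. Suppose that $|F-f_r|\le A/8$ on $[\frac14,\frac34]$. Let $P$ be the function \eqref{eq:fr} with the series stopped after the $j$th term. The terms after the $(j+1)$st sum to at most $\rho$ in absolute value. By \eqref{eq:sandwich} and $f_r'\le2$, every good $x$ satisfies
\[
\Bigl|\bar F_N(x)-P(x)-A\sin\frac{2\pi x}{\delta_{j+1}}\Bigr|\le\frac A8+(2N+1)\rho\le\frac A4,
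\]
again for large $K_0$.

In each $(j+1)$-cell of $I$, the sine is at least $\frac12$ on one third of the cell and at most $-\frac12$ on another third. Each of these parts contains at least $\delta_{j+1}/(4\rho)$ points of $\rho\Z$. Since at most $B/20$ points are not good, at least four fifths of the cells have a good point in both parts. By the intermediate value theorem, $\bar F_N-P$ takes every value in $(-A/4,A/4)$ at least
\[
\tfrac45\,\delta_j/\delta_{j+1}\ge2^{4^j}
\]
times between the first and the last good point.

On the other hand, $P$ is Pfaffian of size $5j$ on the interior of $I$. To see this, let $l\le j$ and $I\subset[k\delta_l,(k+1)\delta_l]$. The functions $z_l=\tan\pi(x/\delta_l-k-\frac12)$ and $w_l=1/(1+z_l^2)$ form a chain of degree $5$, and $\sin(2\pi x/\delta_l)=-2z_lw_l$. Since $2t\le5j$, Lemma \ref{lem:zeros} gives $4^j\le25Cj^2$. This is false for $j\ge K_0$ when $K_0$ is large.

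We conclude that
\[
\sup_{[1/4,\,3/4]}|F-f_r|>A/8\ge\delta_{j+2}\ge\delta_{2J+1},
\]
which proves the theorem with $K=3K_0$.
\end{proof}

\subsection{Densities}

\begin{proof}[Proof of Theorem \ref{thm:density}]
Write $p(x)=\prod_kp_k(x_k\mid x_{1:k-1})$. The marginal densities of $p$ satisfy the same log-H\"older bound as $p$. Hence $\log p_k(u\mid z)$ is $\gamma$-H\"older with constant $L$ in $u$ and constant $2L$ in $z$. Put $\eta=\eps/(8D)$ and choose an integer $M\ge2$ with $2LM^{-\gamma}\le\eta$.

The integer
\[
\ell_k^0(x)=\sum_{j<k}M^{j-1}\lfloor Mx_j\rfloor
\]
enumerates the cubes of side $1/M$ in $[0,1)^{k-1}$. Let $z_\ell$ be a point in the cube numbered $\ell$. We place the conditional distribution functions side by side on the line:
\[
f^{(k)}(\ell+u)=\ell+\int_0^up_k(v\mid z_\ell)\,dv,\qquad0\le\ell<M^{k-1},\quad0\le u\le1 .
\]
Extend $f^{(k)}$ by the identity elsewhere. Lemma \ref{lem:many} gives maps $G_k\in\Qb_N$ with $N\le C(L,\gamma)\log\log(D/\eps)$. They fix $\Z$, so
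\[
\widehat p(x)=\prod_kG_k'\bigl(x_k+\ell_k^0(x)\bigr)
\]
is a probability density on $[0,1]^D$. Moreover $|\log\widehat p-\log p|\le2D\eta=\eps/4$ almost everywhere, which gives $\|\widehat p-p\|_1\le\eps/2$.

Choose $F_k^n\in\Q_N$ with $F_k^n\to G_k$. After passing to a subsequence, the derivatives converge almost everywhere. Let $T$ be the flow \eqref{eq:flow} built from $F_k^n$, $M$ and $\kappa=1/m$. For almost every $x\in[0,1]^D$ we have $\ell_k(x)\to\ell_k^0(x)$ as $m\to\infty$. Letting first $m$ and then $n$ tend to infinity, we obtain
\[
T_k(x)\to G_k\bigl(x_k+\ell_k^0(x)\bigr)-\ell_k^0(x)\in(0,1),\qquad\det J_T(x)\to\widehat p(x).
\]
Thus $\limsup_n\limsup_m(\widehat p-p_T)_+=0$ almost everywhere. Both functions are probability densities, so $\|p_T-\widehat p\|_1=2\int(\widehat p-p_T)_+$. The integrand is dominated by $\widehat p$. Applying the reverse Fatou lemma twice shows that $\|p_T-\widehat p\|_1\le\eps/2$ for suitable $n$ and $m$. This proves the upper bound.

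For the lower bound, the first marginal of $p_T$ has distribution function $\min\{1,\max\{0,F_1\}\}$. If $p(x)=f_r'(x_1)$ and $\|p_T-p\|_1\le\eps\le1/16$, this function is within $\eps$ of $f_r$ on $[0,1]$. Since $f_r$ maps $[\frac14,\frac34]$ onto itself, $|F_1-f_r|\le\eps$ on that interval. The chain $F_1$ has size at most $2N$, so Theorem \ref{thm:smoothlower} gives $\eps\ge2^{-(r+2)^{2KN}}$.
\end{proof}

\end{document}
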